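# A ROBUST POLYAK-TYPE GRADIENT METHOD FOR THE SPLIT CONVEX FEASIBILITY PROBLEM WITH FALSE CONSTRAINTS AND INEXACT ADJOINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek the minimum-norm solution of a consistent family of split convex feasibility constraints with uniformly bounded operators in real Hilbert spaces. Each iteration inspects a batch of $b$ constraints, which is either the whole finite family or an independent sample. Up to $s$ of them may be replaced by false ones, and the adjoints of the others may be wrong by $h$ in norm. We give a self-adaptive method that is told $s$ and $h$ but needs no operator norm or line search. It converges strongly, almost surely under sampling, whenever $s/b$ and $h$ tend to zero, however slowly. For constant $b,s,h$, we bound its mean squared error after $k$ iterations by the Tikhonov defect of the problem at an explicit parameter. In $\ell^2$, this bound is worst-case optimal among first-order methods, up to an absolute constant, for full batches and for sampled batches with $s=0$ or $s\ge\ln k$.

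**Keywords.** Split feasibility problem; Minimum-norm solution; Polyak step size; Corrupted constraints; Adjoint mismatch.

**2020 Mathematics Subject Classification.** 47J25, 65J20, 90C15, 90C25.

## 1. Introduction

A *split inverse problem*, in the terminology of Censor, Gibali and Reich [4], couples two inverse problems through a linear operator. Its prototype is the *Split Convex Feasibility Problem* (SCFP) of Censor and Elfving [3]:

$$\text{find } x\in C \text{ such that } Ax\in Q. \tag{1.1}$$

Here $C$ and $Q$ are nonempty closed convex subsets of real Hilbert spaces and $A$ is bounded and linear. Byrne's CQ algorithm [2] and Xu's strongly convergent regularization of it [20] use step sizes that depend on $\|A\|$. López et al. [15] avoided this dependence with a Polyak-type step. Gibali, Ha, Thuong, Trang and Vinh [9] applied such a step to $f(x)=\frac12\|x-P_Cx\|^2+\frac12\|Ax-P_QAx\|^2$:

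$$x^{k+1}=(1-\beta_k)x^k-\rho_k\frac{f(x^k)}{\|\nabla f(x^k)\|^2}\nabla f(x^k). \tag{1.2}$$

Their Theorem 3.1 gives strong convergence to the minimum-norm solution if (1.1) is consistent, $\beta_k\in(0,1)$, $\beta_k\to0$, $\sum_k\beta_k=\infty$ and $\inf_k\rho_k(4-\rho_k/(1-\beta_k))>0$. It assumes exact data and gives no rate.

Later work on related problems provides rates and allows sampling. Barros et al. [1] obtained norm rates for Halpern iterations under Hölder error bounds. Deng, Lan and Lin [6] accelerated Polyak's method, with optimal rates for function values. Shehu [18] combined minimum-norm convergence with the value rate $o(k^{-2})$, using the Lipschitz constant and allowing errors with $\sum_kk\|e_k\|<\infty$. Woodworth and Srebro [19] found optimal minibatch value rates, using tuned steps. Strongly convergent stochastic methods appear in [13, 16].

The data may also be wrong. In tomography, the backprojector is often not the adjoint of the projector, and some measurements may be grossly corrupted. The remedies in [5, 7] for the first difficulty use spectral information, and the quantile methods in [10] for the second concern overdetermined linear systems. The step in (1.2) is sensitive to both difficulties, because an error can make its denominator nearly vanish. Even summable errors in the adjoint can make (1.2) diverge (Example 4.1). This leads to the following question.

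*Can a method that uses no operator norm tolerate false constraints and inexact adjoints, and still approach the minimum-norm solution at the best possible rate?*

We study it for a family of constraints indexed by a probability space $(\Xi,\mu)$:

$$\text{find } x\in H \text{ such that } A_\xi x\in Q_\xi \text{ for almost every }\xi. \tag{1.3}$$

Problem (1.1) is the case of one constraint, with operator $x\mapsto(x,Ax)$ and set $C\times Q$. Suppose that the solution set $\Omega$ is nonempty, let $x^*=P_\Omega0$, and put

$$f_\xi(x)=\tfrac12\|(I-P_{Q_\xi})A_\xi x\|^2,\qquad f=\int f_\xi\,d\mu,$$

$$\Phi_\varepsilon(x)=\|x\|^2+\frac2\varepsilon f(x),\qquad \psi(\varepsilon)=\|x^*\|^2-\min\Phi_\varepsilon\qquad(\varepsilon>0).$$

The *Tikhonov defect* $\psi$ is a familiar measure of difficulty in regularization theory [12], and it always tends to zero with $\varepsilon$.

Let $\|A_\xi\|^2\le M$ and let $\nabla f$ be $L$-Lipschitz. Suppose that each iteration samples $b$ constraints, that at most $s$ of them are falsified, and that the other adjoints are accurate to $h$. Our algorithm uses $s$ and $h$, but not $L$, $M$, $\psi$ or $\|x^*\|$. It satisfies

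$$\mathbb E\sup_{j\ge k}\|x^j-x^*\|^2\le c\,\psi\Big(\frac L{k^2}+\frac M{bk}+\frac{Ms}b+h^2\Big) \tag{1.4}$$

with an absolute constant $c$. The second term is absent when each batch is the whole finite family. If $s/b$ and $h$ vary and tend to zero, the iterates converge strongly almost surely. We also prove a matching lower bound for full batches, and for sampled batches with $s=0$ or $s\ge\ln k$. To our knowledge, the robust estimate (1.4) and its optimality are new.

The algorithm borrows the three-sequence form of acceleration from [14, 17], the optimal averaging of quadratics from [8], and quantile trimming from [10]. Like Haugazeau's method [11], it maintains a region containing $x^*$. With wrong data, a computed half-space may exclude $x^*$, so we use the exterior of a ball instead. Its curvature absorbs the errors, and this determines the regularization from the observed data.

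Section 2 collects the tools. Section 3 contains the algorithm, the convergence theorem and the lower bound. Section 4 gives two examples.

## 2. Preliminaries

All Hilbert spaces are real. Each $A_\xi:H\to H_\xi$ is linear with $\|A_\xi\|^2\le M$, where $M>0$, and each $Q_\xi\subset H_\xi$ is nonempty, closed and convex. The function $f_\xi$ is convex, and $\nabla f_\xi=A_\xi^*(I-P_{Q_\xi})A_\xi$ is $M$-Lipschitz. For every $x$, we assume that $f_\xi(x)$ and $\nabla f_\xi(x)$ are strongly measurable in $\xi$. In this section $\Omega\ne\emptyset$. We write $R=\|x^*\|$ and $t_+=\max\{t,0\}$.

**Lemma 2.1.** *For almost every $\xi$, all $y\in H$ and all $t\in[0,1]$:*

(1) $\|\nabla f_\xi(y)\|^2\le2Mf_\xi(y)$ *and* $2f_\xi(y)\le M\|y-x^*\|^2$;

(2) $2f_\xi(y)+\langle\nabla f_\xi(y),x^*-y\rangle\le0$;

(3) $f_\xi(x^*+t(y-x^*))\le t^2f_\xi(y)$.

*Proof.* Take $\xi$ with $A_\xi x^*\in Q_\xi$. Part (1) follows from $\|A_\xi\|^2\le M$. The left side of (2) equals $\langle A_\xi y-P_{Q_\xi}A_\xi y,\,A_\xi x^*-P_{Q_\xi}A_\xi y\rangle$, which is nonpositive by the characterization of projections. Part (3) holds because $\sqrt{f_\xi}$ is convex and vanishes at $x^*$. □

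By integration, $f$ is finite, convex and differentiable, $\nabla f=\int\nabla f_\xi\,d\mu$, and $\Omega=\{f=0\}$. We fix a Lipschitz constant $L\in(0,M]$ of $\nabla f$. In particular, $2f(x)\le L\|x-x^*\|^2$.

**Lemma 2.2.** *Let $D_\varepsilon(x)=\Phi_\varepsilon(x)-R^2+2\psi(\varepsilon)$.*

(1) *The function $\psi$ is nonnegative and nondecreasing, $\psi(\varepsilon)/\varepsilon$ is nonincreasing, $\psi(L)\ge R^2/2$, and $\psi(\varepsilon)\to0$ as $\varepsilon\to0$.*

(2) $D_\varepsilon(x)\ge\frac12\|x-x^*\|^2+f(x)/\varepsilon$ *for all $x$.*

(3) $D_\varepsilon\le t^2D_{t\varepsilon}$ *for all $t\ge1$.*

*Proof.* (1) Nonnegativity follows from $\Phi_\varepsilon(x^*)=R^2$, and monotonicity is clear. For $0<t\le1$, convexity of $\|\cdot\|^2$ and Lemma 2.1(3) give

$$R^2-\Phi_{t\varepsilon}(x^*+t(x-x^*))\ge t\,(R^2-\Phi_\varepsilon(x)),$$

so $\psi(t\varepsilon)\ge t\psi(\varepsilon)$. Also, $\Phi_L(x^*/2)\le R^2/2$.

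The minimizer $x_\varepsilon$ of $\Phi_\varepsilon$ satisfies $\|x_\varepsilon\|\le R$ and $2f(x_\varepsilon)\le\varepsilon R^2$. By weak lower semicontinuity, its weak cluster points as $\varepsilon\to0$ lie in $\Omega$, and hence $\|x_\varepsilon\|\to R$. Thus $\psi(\varepsilon)\le R^2-\|x_\varepsilon\|^2\to0$.

(2) Lemma 2.1(3) gives

$$R^2-\psi(\varepsilon)\le\Phi_\varepsilon\Big(\frac{x+x^*}2\Big)\le\frac{\|x\|^2+R^2}2-\frac{\|x-x^*\|^2}4+\frac{f(x)}{2\varepsilon}.$$

Multiply by 2 and rearrange.

(3) By (1) and (2), $D_\varepsilon\le D_{t\varepsilon}+2(t-1)f/(t\varepsilon)\le(2t-1)D_{t\varepsilon}\le t^2D_{t\varepsilon}$. □

## 3. The algorithm and its analysis

Our first condition concerns the true problem, and the second describes what the algorithm observes.

**Condition 3.1.** Problem (1.3) satisfies the assumptions of Section 2. In particular, $\Omega\neq\emptyset$.

**Condition 3.2.** Integers $0\le s_k<b_k$ and a bounded sequence $h_k\ge0$ are given. At iteration $k$, the algorithm chooses a point $y^k$. A batch $\xi_1,\dots,\xi_{b_k}$ is then formed in one of two modes.

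- *Full batches:* $\mu$ is uniform on $\{1,\dots,N\}$, $b_k=N$ and $\xi_i=i$. We put $v_k=0$.
- *Sampled batches:* the $\xi_i$ are independent, have law $\mu$, and are independent of the past. We put $v_k=1/b_k$.

The algorithm receives answers $(c_i,g_i)\in[0,\infty)\times H$, $1\le i\le b_k$. For all $i$ in an unknown set $G$ of at least $b_k-s_k$ indices,

$$c_i=f_{\xi_i}(y^k),\qquad\|g_i-\nabla f_{\xi_i}(y^k)\|\le h_k\sqrt{2c_i}. \tag{3.1}$$

Subject to this, the answers are arbitrary strongly measurable random elements. They may depend on the problem, the past and the entire current batch.

Observe that (3.1) holds if the gradient is computed with an operator $B$ in place of $A_{\xi_i}^*$, where $\|B-A_{\xi_i}^*\|\le h_k$.

**Algorithm 3.1.** (Robust Polyak-type algorithm for (1.3))

**Initialization:** Put $x^0=z^0=0$, $r_0=0$ and $k=1$.

**Iterative Step:** Put $\tau_k=\min\{1,8/k\}$ and $\eta_k=s_k/b_k$. Obtain the answers at

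$$y^k=(1-\tau_k)x^{k-1}+\tau_kz^{k-1}.$$

*Trimming.* Let $a_i=\|g_i\|^2/(2c_i)$, with $0/0=0$ and $t/0=\infty$ for $t>0$. Let $\bar a$ and $\bar c$ be the $(s_k+1)$-th largest of the $a_i$ and of the $c_i$, respectively. With $J=\{i: a_i\le\bar a,\ c_i\le\bar c\}$, define

$$g^k=\frac1{b_k}\sum_{i\in J}g_i,\qquad \kappa_k=\eta_k\bar a+2h_k^2,$$

$$\ell_k(u)=\frac1{b_k}\sum_{i\in J}\Big(\frac32c_i+\langle g_i,u-y^k\rangle\Big)-\frac52\eta_k\bar c.$$

*Step sizes.* Put $\chi_k(u)=\|u\|^2-\frac12\|u-y^k\|^2$. Let $(\beta_k,\lambda_k)$ be the least-norm maximizer of

$$\Gamma_k(\beta,\lambda)=(1-\beta)r_{k-1}+\beta\chi_k(z^{k-1})+\lambda\ell_k(z^{k-1})-\tfrac12\|\beta(z^{k-1}+y^k)+\lambda g^k\|^2$$

on $T_k=\{(\beta,\lambda):\lambda\ge0,\ \kappa_k\lambda\le\beta\le1\}$.

*Update.* Put $r_k=\Gamma_k(\beta_k,\lambda_k)$ and

$$z^k=(1-\beta_k)z^{k-1}-\beta_ky^k-\lambda_kg^k,\qquad x^k=(1-\tau_k)x^{k-1}+\tau_kz^k. \tag{3.2}$$

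Increase $k$ by one and repeat the **Iterative Step**.

The step sizes maximize a concave quadratic of two real variables over a triangle or half-strip. They are found by checking the stationary points and the three edges. For exact data, $y^k=z^{k-1}$ and $\beta=0$, the best $\lambda$ is the Polyak step of (1.2) for the batch, with $\rho_k=3/2$.

The analysis uses the quantities

$$\omega_k=M\eta_k+h_k^2,\qquad\delta_k=\frac L{k^2}+\frac{Mv_k}k+\omega_k,\qquad\varepsilon_k=2^{10}\sup_{j\ge1}\delta_j\min\Big\{1,\frac{j^2}{k^2}\Big\}. \tag{3.3}$$

Thus $\varepsilon_k\ge2^{10}\delta_k$, the sequence $\{\varepsilon_k\}$ is nonincreasing, and $\{k^2\varepsilon_k\}$ is nondecreasing. Inequalities between random quantities are understood almost surely.

We first compare $\ell_k$ with an affine function built from the true batch,

$$\hat\ell_k(u)=\frac1{b_k}\sum_{i=1}^{b_k}\Big(\frac54f_{\xi_i}(y^k)+\langle\nabla f_{\xi_i}(y^k),u-y^k\rangle\Big).$$

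**Lemma 3.1.** *Under Conditions 3.1 and 3.2:*

(1) $\kappa_k\le4\omega_k$ *and* $\ell_k(x^*)\le\frac12\kappa_k\|x^*-y^k\|^2$;

(2) *if $\|y^k-x^*\|\le d$ and $\|u-x^*\|\le d$, then* $\hat\ell_k(u)\le\ell_k(u)+11\omega_kd^2$.

*Proof.* We omit the index $k$. Every set of $s+1$ indices meets $G$. Hence (3.1) and Lemma 2.1(1) give

$$\bar a\le(\sqrt M+h)^2,\qquad \bar c\le\tfrac12M\|y-x^*\|^2.$$

In particular, $\eta\bar a\le2\omega$ and $\kappa\le4\omega$. Moreover, $\|g_i\|\le\sqrt{2\bar ac_i}$ for $i\in J$.

(1) Let $d_0=\|x^*-y\|$. For $i\in J\cap G$, Lemma 2.1(2) yields

$$\tfrac32c_i+\langle g_i,x^*-y\rangle\le-\tfrac12c_i+hd_0\sqrt{2c_i}\le h^2d_0^2.$$

For each of the at most $s$ indices in $J\setminus G$, the left side is at most

$$\tfrac32\bar c+d_0\sqrt{2\bar a\bar c}\le\tfrac52\bar c+\tfrac12\bar ad_0^2.$$

Summing gives $\ell(x^*)\le(h^2+\frac12\eta\bar a)d_0^2$.

(2) We compare the summands of $\hat\ell(u)$ and $\ell(u)$, using $\|u-y\|\le2d$.

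- For $i\in J\cap G$, their difference is at most $-\frac14c_i+2hd\sqrt{2c_i}\le8h^2d^2$.
- At most $3s$ indices lie outside $J\cap G$. For each of them, Lemma 2.1 bounds the summand of $\hat\ell(u)$ by $\langle\nabla f_{\xi_i}(y),u-x^*\rangle\le Md^2$.
- For $i\in J\setminus G$, the negative of the summand of $\ell(u)$ is at most $-\frac32c_i+2d\sqrt{2\bar ac_i}\le\frac43\bar ad^2$.

Since $\frac52\eta\bar c\le\frac54\eta Md^2$, we obtain

$$\hat\ell(u)-\ell(u)\le\big(8h^2+\tfrac{17}4\eta M+\tfrac43\eta\bar a\big)d^2\le11\omega d^2.\qquad\square$$

The maximum in Algorithm 3.1 is therefore attained. If $\kappa_k>0$, then $T_k$ is compact. If $\kappa_k=0$ and $g^k\ne0$, then $\Gamma_k\to-\infty$ as $\lambda\to\infty$, uniformly in $\beta\in[0,1]$. In the remaining case, $\ell_k$ is a nonpositive constant, and it suffices to consider $\lambda=0$.

The first inequality of the next lemma describes the exterior of a ball that always contains $x^*$.

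**Lemma 3.2.** *Under Conditions 3.1 and 3.2,*

$$r_k+\tfrac12\|x^*-z^k\|^2\le\|x^*\|^2\qquad(k\ge0). \tag{3.4}$$

*For $k\ge1$, we also have*

$$\tfrac12\|z^k-z^{k-1}\|^2\le r_k-r_{k-1}, \tag{3.5}$$

$$\chi_k(z^k)+\frac2{\varepsilon_k}\ell_k(z^k)\le r_k. \tag{3.6}$$

*Proof.* Define

$$q_{\beta,\lambda}(u)=(1-\beta)\big(r_{k-1}+\tfrac12\|u-z^{k-1}\|^2\big)+\beta\chi_k(u)+\lambda\ell_k(u).$$

Its Hessian is the identity, and its gradient at $z^{k-1}$ is $\beta(z^{k-1}+y^k)+\lambda g^k$. Hence $\min q_{\beta,\lambda}=\Gamma_k(\beta,\lambda)$ and

$$q_{\beta_k,\lambda_k}(u)=r_k+\tfrac12\|u-z^k\|^2.$$

Inequality (3.4) is clear for $k=0$. If it holds for $k-1$, Lemma 3.1(1) gives

$$q_{\beta_k,\lambda_k}(x^*)\le R^2-\tfrac12(\beta_k-\kappa_k\lambda_k)\|x^*-y^k\|^2\le R^2,$$

which is (3.4) for $k$.

The affine function $(\beta,\lambda)\mapsto q_{\beta,\lambda}(z^k)$ majorizes $\Gamma_k$ on $\mathbb R^2$ and agrees with it at $(\beta_k,\lambda_k)$. It is therefore the linearization of $\Gamma_k$ there. First-order optimality gives $q_{\beta,\lambda}(z^k)\le r_k$ throughout $T_k$. The choice $(0,0)$ proves (3.5). The choice $(1,2/\varepsilon_k)$ is admissible because $2\kappa_k\le8\omega_k\le\varepsilon_k$, and it proves (3.6). □

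We measure progress by

$$U_k=D_{\varepsilon_k}(x^k)+(R^2-r_k)=\Phi_{\varepsilon_k}(x^k)-r_k+2\psi(\varepsilon_k).$$

Both terms in the first expression are nonnegative. Let $\mathbb E_k$ denote expectation conditional on everything that precedes the $k$-th batch.

**Lemma 3.3.** *Under Conditions 3.1 and 3.2, for $k>32$,*

$$\mathbb E_kU_k\le\Big(1-\frac7k\Big)\Big(\frac{\varepsilon_{k-1}}{\varepsilon_k}\Big)^2U_{k-1}+\frac{16}k\psi(\varepsilon_k).$$

*Proof.* Write $\varepsilon=\varepsilon_k$, $\Phi=\Phi_\varepsilon$, $\tau=8/k\le1/4$, $y=y^k$ and $\Delta=z^k-z^{k-1}$. Put

$$W=D_\varepsilon(x^{k-1})+R^2-r_{k-1},\qquad \Lambda=f(y)+\langle\nabla f(y),z^k-y\rangle.$$

The iterates are uniformly bounded by Lemma 3.2, so all expectations below exist.

We have $x^k-y=\tau\Delta$, and $\nabla\Phi$ is $(2+2L/\varepsilon)$-Lipschitz. The linearization of $\|\cdot\|^2$ at $y$ is $\|u\|^2-\|u-y\|^2\le\chi_k(u)$. The descent lemma at $y$ and convexity of $\Phi$ thus give

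$$\Phi(x^k)\le(1-\tau)\Phi(x^{k-1})+\tau\Big(\chi_k(z^k)+\frac2\varepsilon\Lambda\Big)+\Big(1+\frac L\varepsilon\Big)\tau^2\|\Delta\|^2. \tag{3.7}$$

Let $\zeta=b_k^{-1}\sum_i\nabla f_{\xi_i}(y)-\nabla f(y)$. In both modes, $\mathbb E_k\zeta=0$ and $\mathbb E_k\|\zeta\|^2\le2Mv_kf(y)$, by Lemma 2.1(1). Since $z^{k-1}-y$ is determined by the past,

$$
\begin{aligned}
\mathbb E_k\big[\Lambda-\hat\ell_k(z^k)\big]&=-\tfrac14f(y)-\mathbb E_k\langle\zeta,\Delta\rangle\\
&\le-\tfrac14f(y)+\sqrt{2Mv_kf(y)\,\mathbb E_k\|\Delta\|^2}\\
&\le2Mv_k\,\mathbb E_k\|\Delta\|^2.
\end{aligned}\tag{3.8}
$$

By Lemma 2.2(2), (3.4) and (3.5), the points $x^{k-1}$, $z^{k-1}$ and $z^k$ lie within $\sqrt{2W}$ of $x^*$. So does $y$. Lemma 3.1(2) and (3.6) now yield

$$\chi_k(z^k)+\frac2\varepsilon\hat\ell_k(z^k)\le r_k+\frac{44\omega_k}\varepsilon W\le r_k+\frac W8. \tag{3.9}$$

Combining (3.7)–(3.9), we get

$$\mathbb E_k\Phi(x^k)\le(1-\tau)\Phi(x^{k-1})+\tau\,\mathbb E_kr_k+\frac\tau8W+\Big(\tau^2+\frac{L\tau^2+4Mv_k\tau}\varepsilon\Big)\mathbb E_k\|\Delta\|^2.$$

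By (3.3), the last coefficient is at most $\frac1{16}+\frac1{16}\le\frac{1-\tau}2$. By (3.5), the last term is then at most $(1-\tau)\mathbb E_k(r_k-r_{k-1})$. Subtracting $\mathbb E_kr_k$ and adding $2\psi(\varepsilon)$ gives

$$\mathbb E_kU_k\le\big(1-\tfrac78\tau\big)W+2\tau\psi(\varepsilon).$$

Finally, $W\le(\varepsilon_{k-1}/\varepsilon_k)^2U_{k-1}$ by Lemma 2.2(3). □

These lemmas give the main result.

**Theorem 3.1.** *Under Conditions 3.1 and 3.2, Algorithm 3.1 has the following properties.*

(1) *For every $k\ge1$, with $\varepsilon_k$ as in (3.3),*

$$\mathbb E\sup_{j\ge k}\|x^j-x^*\|^2\le36\,\psi(\varepsilon_k),\qquad\mathbb Ef(x^k)\le18\,\varepsilon_k\psi(\varepsilon_k).$$

(2) *If $s_k/b_k\to0$ and $h_k\to0$, then $\{x^k\}$ converges strongly to the minimum-norm solution $x^*$, almost surely and in mean square.*

(3) *If $b_k$, $s_k$ and $h_k$ are constant, then*

$$\mathbb E\sup_{j\ge k}\|x^j-x^*\|^2\le36\cdot2^{10}\,\psi(\min\{L,\delta_k\}).$$

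*For full batches, these statements hold for every admissible sequence of answers, without expectations.*

*Proof.* (1) We prove that $\mathbb EU_k\le18\psi(\varepsilon_k)$. By Lemma 3.2, $r_j\ge0$ and $\|z^j-x^*\|^2\le2R^2$ for all $j$. Convexity and Lemma 2.2(1) give

$$\|x^j-x^*\|^2\le2R^2\le4\psi(L). \tag{3.10}$$

Hence $\|x^j\|^2\le6R^2$ and $f(x^j)\le LR^2$. For $k\le32$ we have $\varepsilon_k\ge L$, and so $U_k\le8R^2+2\psi(\varepsilon_k)\le18\psi(\varepsilon_k)$.

Let $k>32$ and suppose that the claim holds for $k-1$. The ratio $t=\varepsilon_{k-1}/\varepsilon_k$ lies in $[1,(1-1/k)^{-2}]$, and $\psi(\varepsilon_{k-1})\le t\psi(\varepsilon_k)$. Since $1-7/k\le(1-1/k)^7$, Lemma 3.3 gives

$$\mathbb EU_k\le\Big[18\Big(1-\frac1k\Big)^7t^3+\frac{16}k\Big]\psi(\varepsilon_k)\le\Big[18\Big(1-\frac1k\Big)+\frac{16}k\Big]\psi(\varepsilon_k)\le18\psi(\varepsilon_k).$$

This proves the claim.

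Lemma 2.2(2) gives $f(x^k)\le\varepsilon_kU_k$ and $\|x^k-x^*\|^2\le2U_k$. For $i>k$, Lemma 3.2 gives $\|z^i-x^*\|^2\le2(R^2-r_k)\le2U_k$. Every $x^j$ with $j\ge k$ is a convex combination of $x^k$ and these points. Thus $\sup_{j\ge k}\|x^j-x^*\|^2\le2U_k$, and (1) follows.

(2) Here $\delta_k\to0$, so $\varepsilon_k\to0$ and $\psi(\varepsilon_k)\to0$. The suprema in (1) decrease with $k$ and their expectations tend to zero. Hence they tend to zero almost surely.

(3) Now $\delta_k$ is nonincreasing and $k^2\delta_k$ is nondecreasing, so $\varepsilon_k=2^{10}\delta_k$. Apply (1), Lemma 2.2(1) and (3.10).

For full batches, $\zeta=0$ and the whole argument is pathwise. □

We next show that part (3) has the best possible order. A *first-order method* chooses $y^1,\dots,y^k$ and an output $\hat x$ measurably from the preceding answers and an independent random seed. It may use unlimited memory and computation, and it may know all parameters of the following theorem.

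**Theorem 3.2.** *Let $H=\ell^2$ and $0<L\le M$. Let $\Psi:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\Psi(t)/t$ nonincreasing. Fix $k\ge1$ and constant $b,s,h$. For sampled batches, assume that $s=0$ or $s\ge\ln k$. For every first-order method, there are a problem satisfying Condition 3.1 with these $L,M$ and with $\psi\le\Psi$, and answers satisfying Condition 3.2, such that*

$$\mathbb E\|\hat x-x^*\|^2\ge2^{-11}\,\Psi(\min\{L,\delta_k\}).$$

*Proof.* For full batches, put $p=s/b$. For sampled batches, put $p=1/(2bk)$ if $s=0$, and $p=s/(8b)$ otherwise. In all cases, $v_k/k+s/b\le16p$. Define

$$\theta_1=\frac L{16k^2},\qquad\theta_2=\min\{L,Mp\},\qquad\theta_3=\min\{L,h^2\},\qquad\theta=\max_i\theta_i.$$

Then $\min\{L,\delta_k\}\le33\theta$, so it suffices to force an expected squared error of at least $\Psi(\theta)/32$. By the assumptions on $\Psi$, the requirement $\psi\le\Psi$ follows from

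$$\psi(\varepsilon)\le\Psi(\theta)\min\{1,\varepsilon/\theta\}\qquad(\varepsilon>0). \tag{3.11}$$

Let $\{e_l\}$ be the standard basis of $\ell^2$.

**Case 1: $\theta=\theta_1$.** We use a one-sided version of Nesterov's chain [17], with identical constraints and exact answers. Let $n=2k$ and choose $\alpha>0$ with $4n\alpha^2=\Psi(\theta)$. For orthonormal vectors $u_1,\dots,u_n$ to be chosen, write $x_i=\langle x,u_i\rangle$ and $x_0=0$. Put

$$Ax=\tfrac{\sqrt L}2(x_i-x_{i-1})_{i=1}^n,\qquad Q=\tfrac{\sqrt L}2\big([2\alpha,\infty)\times[-\alpha/n,\infty)^{n-1}\big).$$

Then $\|A\|^2\le L$ and $f(x)=\frac L8\|w\|^2$, where

$$w_1=(2\alpha-x_1)_+,\qquad w_i=(x_{i-1}-x_i-\alpha/n)_+\quad(2\le i\le n).$$

The minimum-norm solution lies in the span of the $u_i$ and has coordinates $x_i^*=2\alpha-(i-1)\alpha/n\in[\alpha,2\alpha]$. Hence $\psi\le R^2\le\Psi(\theta)$. For every $x$, we have $x_i^*-x_i\le\sum_{j\le i}w_j\le\sqrt n\|w\|$. Since $R^2-\|x\|^2\le2\langle x^*,x^*-x\rangle$, it follows that

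$$R^2-\Phi_\varepsilon(x)\le2nR\|w\|-\frac L{4\varepsilon}\|w\|^2\le\frac{R^2\varepsilon}\theta.$$

This proves (3.11).

Consider an auxiliary run in which query $j$ is answered with the value and gradient of $\frac L8\sum_{i\le j}w_i^2$. Denote its output by $y^{k+1}$. Then $y^j$ depends only on the seed and on $u_1,\dots,u_{j-1}$. For every seed, $\langle y^j,e_l\rangle\to0$ as $l\to\infty$. We can therefore choose $u_1,\dots,u_n$ successively as distinct basis vectors such that

$$\mathbb P\Big(|\langle y^j,u_i\rangle|>\frac\alpha{2n}\text{ for some }j\le\min\{i,k+1\}\Big)\le\frac1{2n}.$$

With probability at least $1/2$, we then have $|\langle y^j,u_i\rangle|\le\alpha/(2n)$ whenever $i\ge j$. On this event, $w_i$ vanishes at $y^j$ for all $i>j$, so the auxiliary run coincides with the true one. In particular, $|\hat x_i|\le\alpha/4$ for $k<i\le n$, and

$$\|\hat x-x^*\|^2\ge k\alpha^2/2=\Psi(\theta)/16.$$

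This settles Case 1.

In the other two cases, we take $R^2=\Psi(\theta)$ and $f(x)=\frac\theta2(\langle u,x\rangle-R)^2$ for a unit vector $u$. Then $x^*=Ru$ and $\psi(\varepsilon)=R^2\varepsilon/(\varepsilon+\theta)$, so (3.11) holds.

**Case 2: $\theta=\theta_2$.** We use a two-point argument with a rare constraint, as is customary for sample complexity bounds (compare [19]). Let $u=\pm e_1$. On a set of indices of measure $p$, take

$$A_\xi x=\sqrt{\theta/p}\,\langle u,x\rangle,\qquad Q_\xi=\{R\sqrt{\theta/p}\}.$$

Elsewhere, take $A_\xi=0$ and $Q_\xi=\{0\}$. Then $\|A_\xi\|^2\le M$. If a batch contains at most $s$ nontrivial constraints, let all its answers be $(0,0)$. Otherwise, answer exactly.

With probability at least $1/2$, all $k$ batches are of the first kind. This is certain for full batches. For sampled batches with $s=0$, the probability of failure is at most $kbp=1/2$. In the remaining case it is at most

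$$k\binom b{s+1}p^{s+1}\le k(\mathrm e/8)^{s+1}\le k\,\mathrm e^{-(s+1)}<\tfrac12.$$

On the event in question, the output does not depend on the sign of $u$. Since $\|\hat x-Re_1\|^2+\|\hat x+Re_1\|^2\ge2R^2$, one sign gives an expected squared error of at least $R^2/2$.

**Case 3: $\theta=\theta_3$.** Let all constraints have $Ax=\sqrt\theta\langle u,x\rangle$ and $Q=\{R\sqrt\theta\}$. Since $\|A\|\le h$, the answers $(f(y^j),0)$ satisfy (3.1). They depend on $u$ only through $\langle u,y^j\rangle$.

Fix the seed and draw $u$ uniformly from the unit sphere of $E=\operatorname{span}\{e_1,\dots,e_{2k}\}$. Let $V_0=\{0\}$. At query $j$, extend $V_{j-1}$ by a fixed rule to a $j$-dimensional subspace $V_j\subset E$ containing $P_Ey^j$, and reveal $P_{V_j}u$. This determines the answer.

By rotational invariance and induction, given the revealed information, $u-P_{V_j}u$ is uniform on a sphere centered at zero in $E\cap V_j^\perp$. Its unconditional mean squared norm is $1-j/(2k)$. Therefore

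$$\mathbb E\|\hat x-Ru\|^2\ge R^2\,\mathbb E\|u-P_{V_k}u\|^2=R^2/2.$$

After averaging over the seed, the same lower bound holds for some fixed $u$. □

**Remark 3.1.** (1) For (1.1), take full batches with $N=1$, $s_k=0$ and $L=M=1+\|A\|^2$. With exact data, Theorem 3.1 gives the conclusion of [9, Theorem 3.1] for the new algorithm, together with

$$\|x^k-x^*\|^2=O(\psi(k^{-2})),\qquad f(x^k)=o(k^{-2}).$$

As in (1.2), each iteration uses $P_C$, $P_Q$, $A$ and $A^*$ once. Strong convergence persists if $A^*$ is replaced by operators $B_k$ with known bounds $\|B_k-A^*\|\le h_k\to0$.

(2) The observed system may be inconsistent. Suppose that $N$ given constraints become consistent after $s<N$ unknown ones are deleted. Regard the deleted ones as false reports of trivial constraints. Theorem 3.1(3) then bounds the distance to the minimum-norm solution of the remaining system.

(3) Errors of constant size need no early stopping, since the bound covers all $j\ge k$. In that case we do not claim convergence to $x^*$, and Theorem 3.2 shows that for full batches the limiting error bound has the optimal order. We do not determine the optimal rate for sampled batches with $1\le s<\ln k$, and we have not optimized the constants.

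## 4. Analytical illustration

The first example shows that (1.2) lacks the stability in Theorem 3.1(2).

**Example 4.1.** Let $\{h_k\}_{k\ge0}$ be any positive sequence tending to zero. Take $C=\ell^2$, $Ae_l=e_l/l$ and $Q=\{Ae_m\}$, where $1/m<h_0$. Then $x^*=e_m$. At a point $x=x^*+te_l$ with $t\ne0$,

$$\|\nabla f(x)\|=l^{-1}\sqrt{2f(x)}.$$

If $1/l<h_k$, every sufficiently small vector $g$ satisfies (3.1), and it arises from a rank-one perturbation of $A^*$ of norm at most $h_k$. The step $-\rho_kf(x)g/\|g\|^2$ can then be any sufficiently long vector. In particular, it can produce $x^{k+1}=x^*+t'e_{l'}$ with $t'>k$ and $1/l'<h_{k+1}$.

Starting from $x^0=0=x^*-e_m$, the perturbed iteration (1.2) is thus unbounded, however fast $h_k$ decreases. Algorithm 3.1 converges strongly to $x^*$ under all perturbations of these sizes.

The second example evaluates (1.4) for a continuum of constraints.

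**Example 4.2.** Let $H=L_2[0,1]$, let $\mu$ be Lebesgue measure on $[0,1]$, and put $A_tx=\int_0^tx$ and $Q_t=[t,\infty)$. We may take $L=M=1$. Every solution satisfies $\|x\|\ge\int_0^1x\ge1$, so $x^*\equiv1$. With $w(t)=\int_0^t(1-x)$, we have

$$1-\Phi_\varepsilon(x)=2w(1)-\|w'\|^2-\varepsilon^{-1}\|w_+\|^2,$$

$$w_+(1)^2\le2\|w_+\|\,\|w'\|\le\sqrt\varepsilon\,\big(\|w'\|^2+\varepsilon^{-1}\|w_+\|^2\big).$$

Hence $\psi(\varepsilon)\le\max_t(2t-t^2/\sqrt\varepsilon)=\sqrt\varepsilon$. For sampled batches with constant $b,s,h$, Theorem 3.1 gives

$$\mathbb E\sup_{j\ge k}\|x^j-x^*\|^2=O\Big(\frac1k+\frac1{\sqrt{bk}}+\sqrt{\frac sb}+h\Big)$$

with an absolute constant.
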